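# Newton-type Methods under an Error Bound in Geodesic Spaces with Totally Bounded Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinta proved super-linear convergence of a Newton-type method for $F(x)=0$ on a metric space when the Newton differential is uniformly invertible. For directional derivatives this hypothesis fails wherever geodesics branch. We give a method that combines a fixed number of Newton models per step and converges super-linearly under an error bound, with no invertibility and to possibly non-isolated zeros. It requires Newton differentiability uniformly along the zero set, models that are homogeneous and Lipschitz in a weak sense, and a geodesic space whose directions are totally bounded along the zero set. At an isolated zero, the last condition is also necessary for the method to contract super-linearly on all such problems.

The theorem covers isolated zeros with an error bound for differences of Lipschitz convex functions on locally compact Hadamard spaces with extendable geodesics, and for differences of Lipschitz semiconcave functions on finite-dimensional Alexandrov spaces. In $\mathbb R^q$ with $q\ge2$, for quadratically accurate homogeneous models with condition number $\kappa\ge24$, we show that the optimal number of evaluations for deterministic algorithms is $\Theta(\kappa)^{q-1}\log\log(1/\varepsilon)$ as the accuracy $\varepsilon$ tends to $0$.

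## Algebra

Let $(\mathbb M,d)$ be a complete metric space. Following [12, 13], $S(\mathbb M)$ consists of the maps $H:\mathbb M\times\mathbb M\to\mathbb R^n$ that vanish on the diagonal. Such a map is *inversely compatible* with constant $m$ if there is $H^{-1}:\mathbb M\times\mathbb R^n\to\mathbb M$ with $H^{-1}(x,0)=x$ and

$$d(H^{-1}(x,v),H^{-1}(y,w))\le m\|v-w-H(x,y)\|$$

for all $x,y,v,w$. Taking $v=H(x,y)$ and $w=0$ gives $H^{-1}(x,H(x,y))=y$. Using the inequality again with equal base points gives

$$d(y,y')\le m\|H(x,y)-H(x,y')\|\qquad\text{for all }y,y'.\tag{1}$$

A *geodesic* will mean a shortest path parametrized on $[0,1]$ with constant speed.

**Definition 1.** The map $H(x,\cdot)$ is *homogeneous* if $H(x,\gamma(t))=tH(x,\gamma(1))$ for every geodesic $\gamma$ starting at $x$ and every $t\in[0,1]$.

Directional derivatives along geodesics are the basic example. If two geodesics from $x$ agree initially and have different endpoints, a homogeneous map takes the same value at both endpoints. Then (1) fails for every $m$ and every $n$. This happens in trees and in the space of phylogenetic trees [2].

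## Geometry

Let $U\subseteq\mathbb M$ be closed, let $F:U\to\mathbb R^n$ have a closed zero set $Z$, and fix $\bar x\in Z$. Write $\delta(x)=\operatorname{dist}(x,Z)$. Let $B$ be a ball of $U$ around $\bar x$, which may be shrunk when necessary.

When $\mathbb M$ is a geodesic space, fix a geodesic $\gamma_{zx}$ from $z$ to $x$ for each pair of points. For $0<d(y,z)\le d(x,z)$, put

$$\vartheta_z(x,y)=\vartheta_z(y,x)=\frac{d(y,\gamma_{zx}(t))}{d(y,z)},\qquad t=\frac{d(y,z)}{d(x,z)}.$$

In Euclidean space this is the distance between the unit vectors pointing from $z$ to $x$ and to $y$. A subset of $\mathbb M\setminus\{z\}$ is *$\theta$-separated at $z$* if $\vartheta_z>\theta$ on all its pairs of distinct points.

**Definition 2.** Let $N(\theta,\rho,r)$ be the supremum, over $z\in Z\cap B$, of the sizes of finite subsets of $\{x\in U:\rho r\le d(x,z)\le r\}$ that are $\theta$-separated at $z$. Set

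$$N(\theta)=\sup_{0<\rho<1}\limsup_{r\to0}N(\theta,\rho,r),\qquad N_0(\theta)=\limsup_{r\to0}N(\theta,0,r).$$

The *directions are totally bounded* along $Z$ if $N(\theta)<\infty$ for every $\theta>0$.

Clearly $N\le N_0$. Finiteness of $N_0$ is essentially the angular total boundedness condition ATB\* that Lebedeva, Ohta and Zolotov [8] introduced to study self-contracted curves. The quantity $N$ compares only points at comparable distances from $z$.

**Lemma 1.** *Let $K\ge12$ and $\theta=1/(2K)$. Let $y_0,\dots,y_p\ne z$, put $s_i=d(y_i,z)$, and assume $s_j\le Ks_i$ for $i<j$. Suppose every subset of these points that is $\theta$-separated at $z$ has at most $N$ elements, and $p\ge3NK\log K$. Then there are $i<j$ such that, with $s=\min\{s_i,s_j\}$,*

$$d\big(y_j,\gamma_{zy_i}(s/s_i)\big)\le s/K.\tag{2}$$

*Proof.* Draw an edge $i\to j$ when $i<j$ and $\vartheta_z(y_i,y_j)\le\theta$. Suppose every edge satisfies $s_j>(1+\theta)s_i$. A directed path with $J$ vertices then has $(1+\theta)^{J-1}\le K$, so

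$$J\le1+(2K+1)\log K\le3K\log K.$$

As in the Gallai–Roy theorem, label each vertex by the number of vertices in a longest path ending there. Vertices with equal labels are not joined, so each label occurs at most $N$ times. Thus $p+1\le3NK\log K$, a contradiction.

Hence some edge has $s_j\le(1+\theta)s_i$. If $s_j\le s_i$, then (2) follows from the definition of $\vartheta_z$. Otherwise $\gamma_{zy_j}(s_i/s_j)$ is within $\theta s_i$ of both $y_i$ and $y_j$. This gives $d(y_j,y_i)\le s_i/K$, which is (2). ∎

## Newton Differentiability

Let $\omega:[0,\infty)\to[0,\infty]$ be non-decreasing, with $\omega(r)\to0$ as $r\to0$.

**Definition 3.** A map $\mathcal HF:B\rightrightarrows S(\mathbb M)$ with non-empty values is a *Newton differential along $Z$* if, for all $x\in B$, $H\in\mathcal HF(x)$ and $z\in Z\cap B$, with $r=d(x,z)$,

$$\|F(x)+H(x,z)\|\le\omega(r)r.\tag{N}$$

On a geodesic space, it is *$L$-radial* if in addition

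$$\|H(x,y)-(1-t)H(x,z)\|\le L\,d(y,\gamma_{zx}(t))+\omega(r)r\tag{R}$$

for all $t\in[0,1]$ and all $y\in U$ with $d(y,z)\le2r$.

At an isolated zero, (N) is the pointwise Newton differentiability of [12], with the sign chosen to match the linear model $H(x,y)=T(y-x)$. Condition (R) holds whenever $H(x,\cdot)$ is homogeneous and $L$-Lipschitz. Only the section $H(x,\cdot)$ of $H\in\mathcal HF(x)$ is used, so examples will specify only this section.

In place of invertibility we use the *error bound*

$$\mu\,\delta(x)\le\|F(x)\|\qquad\text{for all }x\in B,\tag{E}$$

where $\mu>0$. It is a consequence of uniform invertibility. Indeed, (1) and (N) give

$$d(x,\bar x)\le m\|H(x,\bar x)\|\le m\|F(x)\|+m\,\omega(d(x,\bar x))\,d(x,\bar x),\tag{3}$$

so in that case $\bar x$ is an isolated zero and (E) holds near it for any $\mu<1/m$.

**Definition 4.** Fix an integer $p\ge1$, a number $\tau>0$ and a tolerance $\eta:U\to[0,\infty)$. Given $x$, set $y_0=b_0=x$. For $j=1,\dots,p$:

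1. Choose $H_{j-1}\in\mathcal HF(y_{j-1})$.
2. Choose $y_j$ that minimizes, up to the additive error $\eta(x)$,
$$\max_{i<j}\|F(y_i)+H_i(y_i,y)\|\quad\text{over }y\in U\text{ with }d(y,b_{j-1})\le\tau\|F(b_{j-1})\|.$$
3. Set $b_j=y_j$ if $\|F(y_j)\|\le\frac12\|F(b_{j-1})\|$, and $b_j=b_{j-1}$ otherwise.

Let $\mathcal N_px$ be the set of possible points $y_p$. The *Newton-type method with memory $p$* is

$$x^{k+1}\in\mathcal N_px^k.\tag{4}$$

Each step uses $p$ new values of $F$ and $p$ models.

## Main Result

**Theorem 1.** *Assume (N) and (E). Let $\tau>1/\mu$, and let $\eta(x)\le\omega(\delta(x))\delta(x)$ on $B$. Assume one of the following.*

*(a) Inequality (1) holds with a single $m$ for all $x\in B$ and $H\in\mathcal HF(x)$, and $p=1$.*

*(b) The space is geodesic, $\mathcal HF$ is $L$-radial with $L\ge\mu$, and, for $K=12\tau L$ and $\theta=1/(2K)$,*

$$N(\theta)<\infty,\qquad p\ge3N(\theta)K\log K.$$

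*Then there is a neighbourhood $V$ of $\bar x$ such that*

$$\delta(x^+)=o(\delta(x))\quad\text{as }\delta(x)\to0,\text{ uniformly in }x\in V\text{ and }x^+\in\mathcal N_px.\tag{5}$$

*Every sequence (4) that starts close enough to $\bar x$ converges Q-super-linearly to a zero of $F$.*

*If (b) holds with $N_0$ in place of $N$, then, for $x$ near $\bar x$,*

$$\delta(x^+)\le48\tau K^2\,\omega(K\delta(x))\,\delta(x).\tag{6}$$

*In that case $\omega(r)=O(r^\alpha)$ with $\alpha>0$ gives Q-order at least $1+\alpha$.*

In case (b) one may take $\eta=\|F\|^2$, after adding $4L^2r$ to $\omega(r)$; see (7) below. With this choice every subproblem has an admissible solution.

**Earlier work.** The hypotheses of Theorem 1 of [12], and of Theorem 4.5 of [13] for symmetric distances, imply (a) and (E). For $\eta=0$ and $\tau>m$, our step in case (a) is their step $H^{-1}(x,-F(x))$ whenever $F(x)+H(x,y)=0$ has a solution in $U$. The new part of the theorem is (b).

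The closest result without invertibility is due to Charisopoulos and Davis [5]. They treat bounded linear models on $\mathbb R^q$ under (E) and a Hölder form of (N). We borrow from them the accumulation of models and the restriction of steps to length $\tau\|F\|$. Their proof increases the rank of a matrix, which is unavailable for nonlinear models or in a metric space. Related Euclidean results include the LP-Newton method for non-isolated zeros [6], the super-linear cutting-plane method of [7], and Pang's Newton method with invertible directional derivatives [10].

The idea behind (b) is that a radial model at $x$ cannot vanish near the geodesic from the solution to $x$, except very close to the solution. Each unsuccessful trial point therefore rules out part of a direction, and Lemma 1 shows that the directions are eventually exhausted.

*Proof of Theorem 1.* In case (a), (3) gives $\delta(x)=d(x,\bar x)$ near $\bar x$, and (E) makes $\bar x$ feasible for the subproblem. By (1) and (N),

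$$d(y_1,\bar x)\le m\big(\|F(x)+H_0(x,y_1)\|+\|F(x)+H_0(x,\bar x)\|\big)\le3m\,\omega(\delta(x))\delta(x).$$

Both conclusions follow.

Now assume (b), and write $f=\|F\|$. Shrink $B$ so that $\omega(\operatorname{diam}B)\le L/2$. Condition (R) with $t=1$ and $y=z$, together with (N), gives

$$f(x)\le2L\,d(x,z)\qquad(x\in B,\ z\in Z\cap B).\tag{7}$$

In particular, $f(x)\le2L\delta(x)$ near $\bar x$.

*Step 1: all trial points can be compared with one zero.* Consider a step from $x$ to $x^+=y_p$, and put $r=K\delta(x)\ge6\tau f(x)$. Each change of the centre $b_j$ at least halves $f(b_j)$. Hence all $b_j$ and $y_j$ lie within $3\tau f(x)$ of $x$, and

$$d(x,x^+)\le K\delta(x).\tag{8}$$

To prove (5) and (6) we may assume $x^+\notin Z$. Then $f(b_j)>0$ for all $j$. By (E) and $\tau>1/\mu$, there are $z_j\in Z$ with $d(b_j,z_j)\le\tau f(b_j)$. All these points lie in $B$ if $x$ belongs to a sufficiently small fixed neighbourhood $V$ of $\bar x$.

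Set $z=z_p$ and $s_j=d(y_j,z)$. Backward induction gives $d(b_j,z)\le2\tau f(b_j)$, because at a change of centre

$$d(b_{j-1},z)\le\tau f(b_{j-1})+2\tau f(b_j)\le2\tau f(b_{j-1}).$$

For each $j$, either $y_j=b_j$, or $d(y_j,b_j)\le\tau f(b_j)$ and $f(y_j)>f(b_j)/2$. In both cases $s_j\le3\tau f(b_j)$ and $f(b_j)\le2f(y_j)$. Since $f(b_j)$ is non-increasing, (7) yields

$$s_j\le r/2,\qquad s_j\le6\tau f(y_i)\le Ks_i\qquad(i\le j).\tag{9}$$

As $s_p>0$, all $s_i$ are positive.

*Step 2: earlier models nearly vanish at later points.* The zero $z_{j-1}$ is feasible for the $j$-th subproblem, and $d(y_i,z_{j-1})\le s_i+3\tau f(b_{j-1})\le r$. By (N) and the bound on $\eta$,

$$\|F(y_i)+H_i(y_i,y_j)\|\le2\omega(r)r\qquad(i<j).\tag{10}$$

*Step 3: a repeated direction forces progress.* Suppose $i<j$ satisfy (2), and put $t=s/s_i$. Then $s_j\le2s_i$, so (R) applies to the last bracket in

$$F(y_i)+H_i(y_i,y_j)=tF(y_i)+(1-t)\big[F(y_i)+H_i(y_i,z)\big]+\big[H_i(y_i,y_j)-(1-t)H_i(y_i,z)\big].$$

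By (9), $tf(y_i)\ge s/(6\tau)$. Using (10), (N), (R) and (2), we obtain

$$2\omega(r)r\ge\frac{s}{6\tau}-\frac{Ls}{K}-2\omega(r)r=\frac{s}{12\tau}-2\omega(r)r.$$

Thus $s\le48\tau\omega(r)r$. By (9), $\delta(x^+)\le s_p\le Ks$, which gives the inequality in (6).

*Step 4: a direction must repeat.* The quantities in Definition 2 are integers or $\infty$. If (b) holds with $N_0$, then $N(\theta,0,r)\le N_0(\theta)$ for small $r$. Lemma 1 applies by (9), and (6) follows.

For the general case, fix $\varepsilon\in(0,1)$ and suppose $\delta(x^+)\ge\varepsilon\delta(x)$. By (9), every $s_i$ lies in $[\rho r,r]$ with $\rho=\varepsilon/K^2$. Once $\delta(x)$ is small, $N(\theta,\rho,r)\le N(\theta)$. Lemma 1 and Step 3 then give $\varepsilon\le48\tau K^2\omega(K\delta(x))$. This is false for small $\delta(x)$, so (5) holds.

*Step 5: convergence.* Choose $R>0$ such that $d(x,\bar x)\le R$ implies $x\in V$ and $\delta(x^+)\le\delta(x)/2$. Let $(1+2K)d(x^0,\bar x)\le R$. By (8) and induction, the iterates stay within $R$ of $\bar x$, and $d(x^k,x^l)\le2K\delta(x^k)$ for $l\ge k$. They converge to some $x^*\in Z$, and

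$$\delta(x^k)\le d(x^k,x^*)\le2K\delta(x^k).$$

The stated rates follow from (5) and (6). ∎

## Converse Theorem

At an isolated zero, the geometric hypothesis is exactly the one this method needs.

**Theorem 2.** *Let $\mathbb M$ be a complete geodesic space and let $\bar x\in U$. The following are equivalent.*

*(i) The directions are totally bounded along $\{\bar x\}$.*

*(ii) For every $F$ with zero set $\{\bar x\}$ satisfying (E), every radial Newton differential of $F$, and all $\tau$ and $\eta$ allowed in Theorem 1, there is $p$ for which (5) holds.*

*Proof.* Theorem 1 gives (i)⇒(ii), since $L$ may be increased.

Suppose $N(\theta)=\infty$ for some $\theta$, which we may take at most $1$. Write $|x|=d(x,\bar x)$. For each $p$ there is $\rho_p>0$ such that, arbitrarily close to $\bar x$, there are $\theta$-separated lists $a_0,\dots,a_p$ in $U$ with

$$|a_0|\ge\dots\ge|a_p|\ge\rho_p|a_0|.$$

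Choose a sequence of pairwise disjoint such lists, tending to $\bar x$, in which every $p$ occurs infinitely often. If $x$ belongs to a list, let $A_x$ be the set of its successors in that list. Otherwise let $A_x=\emptyset$. With the convention $\operatorname{dist}(y,\emptyset)=\infty$, define

$$F(x)=|x|,\qquad g_x(y)=\min\Big\{|y|,\frac3\theta\operatorname{dist}(y,A_x)\Big\},\qquad H(x,y)=g_x(y)-|x|.$$

Let $w$ lie on $\gamma_{\bar xx}$, let $a\in A_x$, and put $D=d(w,a)$. The point $w'$ of this geodesic with $|w'|=|a|$ is within $D$ of $w$. Hence $\theta|a|<d(a,w')\le2D$, and so $\theta|w|\le3D$. It follows that $g_x(w)=|w|$ along the whole geodesic.

Therefore $H(x,x)=0$ and $F(x)+H(x,\bar x)=0$. Moreover,

$$H(x,y)-(1-t)H(x,\bar x)=g_x(y)-g_x(\gamma_{\bar xx}(t)).$$

Thus (N), (R) and (E) hold with $\omega=0$, $L=3/\theta$ and $\mu=1$.

Take $\tau=2$ and start a step at $a_0$. For $i<j$ we have $d(a_j,a_i)\le2F(a_i)$ and $F(a_i)+H(a_i,a_j)=0$. So $y_j=a_j$ is an exact minimizer at every stage, and $a_p\in\mathcal N_pa_0$. Since $|a_p|\ge\rho_p|a_0|$, (5) fails for every $p$. ∎

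## Euclidean Spaces

Let $\mathbb M=\mathbb R^q$. Comparing volumes in a spherical shell shows that a set of unit vectors with mutual distances at least $\beta\le1$ has at most

$$2q(1+2/\beta)^{q-1}\tag{11}$$

elements. For $\tau=2/\mu$ and $\kappa=L/\mu\ge2$, Theorem 1(b) therefore gives (6) with some $p\le(C\kappa)^q\log\kappa$, where $C$ is an absolute constant.

**Remark.** For linear models $H_i(x,y)=T_i(y-x)$ with $\|T_i\|\le L$, the same method needs only $p=q$, which is the count in [5]. To see this, put $u_j=(y_j-z)/s_j$ in the proof of Theorem 1, and choose a model at $y_q$ as well. For small $r$, Steps 1 and 2 give $\|T_iu_i\|\ge1/(12\tau)$, and $\|T_iu_j\|\le3K\omega(r)r/s_q$ for $i<j$. With $w_i=T_iu_i/\|T_iu_i\|$, the matrix $(\langle w_i,T_iu_j\rangle)_{0\le i,j\le q}$ is singular. Expanding its determinant gives

$$(12\tau)^{-q-1}\le(q+1)!\,L^q\cdot3K\omega(r)r/s_q,$$

so $\delta(x^+)=O(\omega(r)r)$.

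For nonlinear models, exponential dependence on the dimension is unavoidable. Fix $n\ge1$. Let $\mathcal P(q,\kappa)$ consist of the pairs $(F,H)$ with the following properties:

- $F:\mathbb R^q\to\mathbb R^n$ is $\kappa$-Lipschitz and has a zero $\bar x$ with $\|\bar x\|\le2^{-8}$;
- each $H(x,\cdot)$ is homogeneous and $\kappa$-Lipschitz;
- $\|F(x)\|\ge\|x-\bar x\|$ and $\|F(x)+H(x,\bar x)\|\le\|x-\bar x\|^2$ for all $x$.

An *evaluation* at $x$ returns $F(x)$ and the whole map $H(x,\cdot)$. Let $T(\varepsilon)$ be the least number of evaluations with which some deterministic algorithm finds a point within $\varepsilon$ of $\bar x$ for every member of the class.

**Theorem 3.** *For $q\ge2$ and $\kappa\ge24$,*

$$\Big(\frac\kappa{96}\Big)^{q-1}\le\liminf_{\varepsilon\to0}\frac{T(\varepsilon)}{\log_2\log_2(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{T(\varepsilon)}{\log_2\log_2(1/\varepsilon)}\le(28\kappa)^{q-1}.$$

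*Proof of the upper bound.* Suppose we know that $\|x-\bar x\|\le r$. By (11), the sphere of radius $3r$ about $x$ has an $(r/\kappa)$-net $W$ with

$$|W|\le2q(1+6\kappa)^{q-1}\le(28\kappa)^{q-1}.$$

Evaluate at all points of $W$, and let $x^+$ minimize $\max_{w\in W}\|F(w)+H(w,y)\|$ over $\|y-x\|\le r$. Testing $y=\bar x$ shows that the minimum is at most $16r^2$.

Write $x^+=\bar x+t(w'-\bar x)$ with $w'$ on the sphere and $t\in[0,1]$. Choose $w\in W$ within $r/\kappa$ of $w'$. Then $x^+$ is within $tr/\kappa$ of $\bar x+t(w-\bar x)$, and $\|F(w)\|\ge2r$. The decomposition in Step 3 gives

$$16r^2\ge\|F(w)+H(w,x^+)\|\ge2tr-16r^2-tr.$$

Hence $\|x^+-\bar x\|\le4tr\le128r^2$. Starting from $x=0$ and $r=2^{-8}$, the error after $k$ rounds is at most $2^{-2^k}$.

*Proof of the lower bound.* We construct a resisting oracle in the sense of [9]. It suffices to treat $n=1$. Put $\theta=6/\kappa$ and $\rho=1/(32\kappa)$.

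Take a maximal family of unit vectors $u_0,\dots,u_{P-1}$ whose lines make pairwise angles at least $4\theta$. The balls of radius $4\theta$ about the points $\pm u_i$ cover the unit sphere. Projecting onto a hyperplane gives $P\ge\frac12(\kappa/24)^{q-1}$.

Extend $(u_\ell)$ periodically, and divide the indices $\ell\ge0$ into consecutive blocks of length $P$. Let $a_0=2^{-9}$. Set $a_{\ell+1}=\rho a_\ell^2$ if $\ell$ ends a block, and $a_{\ell+1}=\rho a_\ell$ otherwise. Then

$$\sum_{i>\ell}a_i\le2a_{\ell+1}\le2\rho a_\ell,\qquad a_\ell\ge(\rho^{2P}a_0)^{2^{\ell/P}}.\tag{12}$$

The last inequality follows from $\rho^{2P}a_{(b+1)P}\ge(\rho^{2P}a_{bP})^2$.

*The function.* Given signs $\sigma_\ell=\pm1$, let $c_\ell=\sum_{i\le\ell}\sigma_ia_iu_i$ and $\bar x=\lim c_\ell$. Let $B_\ell$ be the open ball of radius $a_\ell/2$ about $c_\ell$. The closure of $B_{\ell+1}$ lies in the open ball of radius $a_\ell/4$ about $c_\ell$. With the earlier signs fixed, the two choices of $\sigma_\ell$ give disjoint balls $B_\ell$.

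Put $\chi_{-1}=1$ and $\chi_\ell(x)=\min\{1,(2-4\|x-c_\ell\|/a_\ell)_+\}$. Define

$$c(x)=\sum_{\ell\ge0}\chi_{\ell-1}(x)\sigma_\ell a_\ell u_\ell,\qquad F(x)=2\|x-c(x)\|.$$

The summands are $4\rho$-Lipschitz and vary only on pairwise disjoint shells, so $c$ is $4\rho$-Lipschitz. Also $c(\bar x)=\bar x$. Hence $F$ is $2(1+4\rho)$-Lipschitz, vanishes at $\bar x$, and satisfies $F(x)\ge\|x-\bar x\|$.

The *level* of $x\ne\bar x$ is the least $\ell$ with $x\notin B_\ell$. At such a point, $F(x)$ depends only on $\sigma_0,\dots,\sigma_\ell$. With $D=\|c_\ell-x\|\ge a_\ell/2$, (12) gives

$$F(x)\le2(1+4\rho)^2D\le3D,\qquad\|x-\bar x\|\ge a_\ell/4.\tag{13}$$

*The models.* Set $H(\bar x,\cdot)=0$. For $x$ of level $\ell$, let $I$ consist of the indices after $\ell$ in its block. At most one $i^*\in I$ has the property that the line of $u_{i^*}$ makes an angle less than $2\theta$ with the line of $c_\ell-x$. Let $Y$ be the set of vectors

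$$c_\ell-x+\sum_{i\in I}\epsilon_ia_iu_i,\qquad\epsilon_i=\pm1,$$

where $\epsilon_{i^*}=\sigma_{i^*}$ if $i^*$ exists.

Take distinct $v,v'\in Y$, and let $i\ne i^*$ be the first index at which their signs differ. By (12), the line of $v'-v$ is within angle $\arcsin2\rho$ of the line of $u_i$. Likewise, $v$ is within angle $\arcsin4\rho$ of $c_\ell-x$, and $\|v\|\ge(1-4\rho)D$. The two angles sum to less than $\theta$, so the lines of $v'-v$ and $v$ make an angle at least $\theta$. Therefore

$$\|v'-tv\|\ge|1-t|\,\|v\|\sin\theta\ge|1-t|\,\theta D/2\qquad(t\ge0).$$

This also holds when $v=v'$. Consequently the McShane-type extension

$$h(w)=\inf\Big\{t+\frac2{\theta D}\|w-tv\|:t\ge0,\ v\in Y\Big\}$$

equals $1$ on $Y$. It is positively homogeneous and $2/(\theta D)$-Lipschitz.

Define $H(x,y)=-F(x)h(y-x)$. By (13), this model is $\kappa$-Lipschitz. If $e$ is the last index in the block of $\ell$, then $c_e-x\in Y$, so $F(x)+H(x,c_e)=0$. Thus

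$$|F(x)+H(x,\bar x)|\le\kappa\|\bar x-c_e\|\le2\kappa\rho a_\ell^2\le\|x-\bar x\|^2.$$

Every sign sequence therefore gives a member of $\mathcal P(q,\kappa)$. The evaluation at $x$ depends only on $\sigma_0,\dots,\sigma_\ell$ and $\sigma_{i^*}$.

*The oracle.* Initially no sign is fixed. At a query $x$, run through $\ell=0,1,\dots$ until $x\notin B_\ell$. If an unfixed sign $\sigma_\ell$ is reached, fix it so that $x\notin B_\ell$. Then fix $\sigma_{i^*}$ if necessary, and answer. Each query fixes at most two signs, and all answers remain valid for every completion of the sign sequence.

After $k$ queries, treat the algorithm's output as one more query. Its level is at most $2k$. By (12) and (13), its error is at least $\frac14(\rho^{2P}a_0)^{2^{2k/P}}$. Hence

$$T(\varepsilon)\ge\tfrac P2\log_2\log_2(1/\varepsilon)-O(1),$$

and $P/2\ge(\kappa/96)^{q-1}$. ∎

## Hadamard Spaces

A Hadamard space is a complete CAT(0) space. Its geodesics are unique and satisfy

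$$d(\gamma_{zx}(t),\gamma_{zy}(t))\le t\,d(x,y).\tag{14}$$

If it is locally compact, its closed balls are compact; see [3] for these facts. Write

$$F'(x;y)=\lim_{t\downarrow0}\frac{F(\gamma_{xy}(t))-F(x)}t.$$

In this section and the next, $U$ is a neighbourhood of $\bar x$.

**Proposition 1.** *Let $\mathbb M$ be a locally compact Hadamard space in which every non-constant geodesic extends to a ray. Suppose that, near the zero $\bar x$, each component of $F$ is a difference of Lipschitz convex functions and $\|F(x)\|\ge\mu\,d(x,\bar x)$. Take $H(x,y)=F'(x;y)$, $\tau>1/\mu$ and $\eta=\|F\|^2$. Then, for all sufficiently large $p$, method (4) converges locally Q-super-linearly to $\bar x$.*

*Proof.* We verify the hypotheses of Theorem 1(b). As in [8, Lemma 11], extend the geodesics from $\bar x$ to the unit sphere $S$ about $\bar x$. By (14), $\theta$-separated points give endpoints more than $\theta$ apart. Since $S$ is compact, $N_0(\theta)<\infty$.

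The map $F'(x;\cdot)$ is homogeneous. By (14), it inherits the Lipschitz constant of $F$. This proves (R).

For (N), let $g$ be Lipschitz and convex near $\bar x$. For small $s>0$, consider on $S$ the functions

$$\Delta_s(w)=\frac{g(\gamma_{\bar xw}(s))-g(\bar x)}s.$$

They are uniformly bounded, monotone in $s$, and uniformly Lipschitz by (14). Hence they converge uniformly as $s\downarrow0$. For $x=\gamma_{\bar xw}(s)$, convexity along this geodesic gives

$$s\Delta_s(w)\le-g'(x;\bar x)\le s\big(2\Delta_{2s}(w)-\Delta_s(w)\big).$$

Therefore $|g(x)+g'(x;\bar x)-g(\bar x)|\le2s\sup_S(\Delta_{2s}-\Delta_s)=o(s)$. Taking differences componentwise proves (N). ∎

The proposition applies to the space of phylogenetic trees [2], including zeros on its singular strata. The next example shows that compactness of the space cannot replace the condition on directions, whichever deterministic algorithm is used.

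**Example 1.** Complete the rooted binary tree whose edges into depth $k$ have length $4^{-k}$. The result is a compact Hadamard space. For an end $\bar x$, let $F=d(\cdot,\bar x)$ and $H=F'$. Then $F$ is convex, and (N), (R) and (E) hold with $\omega=0$ and $L=\mu=1$.

Let $v_0$ be the root. At the $k$-th query $x_k$, choose a child $v_k$ of $v_{k-1}$ whose closed subtree does not contain $x_k$. Outside that subtree, $F=d(\cdot,v_k)+4^{-k}/3$ for every choice of end inside it. All answers are therefore consistent with $\bar x=\lim v_k$, and $d(x_k,\bar x)\ge4^{-k}/3$ for all $k$.

## Alexandrov Spaces

Let $\mathbb M$ be a complete finite-dimensional Alexandrov space with curvature bounded below. Let $\log_xy\in T_x$ be the initial velocity of $\gamma_{xy}$. This map can be discontinuous in $y$, which is why (R) includes an error term. We use the following standard facts [1, 4, 11].

- **(A1)** As $r\to0$, the pointed spaces $(r^{-1}\mathbb M,x)$ converge to $(T_x,o)$, the Euclidean cone over the compact space of directions at $x$.
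- **(A2)** Angles are at least the corresponding comparison angles. The three pairwise angles between three geodesics from one point sum to at most $2\pi$.
- **(A3)** If $g$ is $L$-Lipschitz and semiconcave, the rescalings $(g-g(x))/r$ converge to a positively homogeneous $L$-Lipschitz function $D_xg$ on $T_x$. It gives the derivatives of $g$ along geodesics from $x$. There is $\nabla_xg\in T_x$, of length at most $L$, with $D_xg(v)\le\langle\nabla_xg,v\rangle$ for all $v$.

**Proposition 2.** *Suppose that, near the zero $\bar x$, each component of $F$ is a difference of Lipschitz semiconcave functions and $\|F(x)\|\ge\mu\,d(x,\bar x)$. Take $H(x,y)=D_xF(\log_xy)$, $\tau>1/\mu$ and $\eta=\|F\|^2$. Then, for all sufficiently large $p$, method (4) converges locally Q-super-linearly to $\bar x$.*

*Proof.* Under the rescaling in (A1), geodesics from $\bar x$ converge to radial segments, since these are the only geodesics from the vertex of a cone. For fixed $\rho>0$, separated sets of a given size in the annuli of Definition 2 thus yield the same number of unit vectors in $T_{\bar x}$, at mutual distances at least $\theta$. Compactness bounds this number independently of $\rho$. Hence $N(\theta)<\infty$.

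It suffices to verify (N) and (R), with an error $o(r_k)$, along a subsequence of an arbitrary sequence

$$x_k\to\bar x,\qquad r_k=d(x_k,\bar x)>0,\qquad d(y_k,\bar x)\le2r_k,\qquad t_k\in[0,1].$$

After rescaling by $r_k^{-1}$, we may assume $x_k\to x$ and $y_k\to y$ in $T_{\bar x}$, and $t_k\to t$. Then $\gamma_{\bar xx_k}(t_k)\to tx$. Choose also $x_k'\to2x$. The points $o,tx,x,2x,y$ embed isometrically in the Euclidean plane.

For (R), we claim that the distance in $T_{x_k}$ from $\log_{x_k}y_k$ to $(1-t_k)\log_{x_k}\bar x$ equals

$$r_k\,d(y,tx)+o(r_k)=d(y_k,\gamma_{\bar xx_k}(t_k))+o(r_k).$$

This is immediate if $y=x$. Otherwise, the three comparison angles at $x_k$ determined by $\bar x,y_k,x_k'$ converge to planar angles with sum $2\pi$. By (A2), the true angles have the same limits, and the law of cosines proves the claim. The maps $D_{x_k}F$ are homogeneous and have a Lipschitz constant depending only on $F$, so (R) follows.

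For (N), let $g$ be Lipschitz and semiconcave near $\bar x$. Put $a=D_{\bar x}g(x)$, $v_k=\log_{x_k}\bar x$ and $v_k'=\log_{x_k}x_k'$. By (A3), both $g(x_k)-g(\bar x)$ and $g(x_k')-g(x_k)$ equal $ar_k+o(r_k)$. Semiconcavity gives

$$D_{x_k}g(v_k)\ge-ar_k-o(r_k),\qquad D_{x_k}g(v_k')\ge ar_k-o(r_k).$$

Both vectors have length $r_k+o(r_k)$, and their angle tends to $\pi$ by (A2). By the triangle inequality for angles and (A3),

$$D_{x_k}g(v_k)+D_{x_k}g(v_k')\le\langle\nabla_{x_k}g,v_k\rangle+\langle\nabla_{x_k}g,v_k'\rangle\le o(r_k).$$

Hence $D_{x_k}g(v_k)=-ar_k+o(r_k)=g(\bar x)-g(x_k)+o(r_k)$. Taking differences proves (N), and Theorem 1(b) applies. ∎

## Conclusions

For radial Newton differentials, an error bound replaces invertibility when the directions along the zero set are totally bounded. At isolated zeros, this geometric condition characterizes the spaces on which the method contracts super-linearly for all such problems. It holds in the singular spaces of Propositions 1 and 2, where directional derivatives need not be invertible.

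The method requires an upper bound for $1/\mu$ and a sufficiently large memory $p$. For large condition numbers, Theorem 3 shows that exponentially many evaluations in the dimension are needed by every deterministic algorithm on the class $\mathcal P(q,\kappa)$. All costs here count evaluations. The arithmetic cost of the subproblems, and the extension to asymmetric distances, are not addressed.
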